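# A SHORT PROOF OF THE CONVERGENCE OF SUCCESSIVE CONVEX RELAXATIONS OF NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a compact set $F\subset R^n$ is described by a finite or infinite system of quadratic inequalities. Starting from a compact convex set $C_0\supseteq F$, the successive relaxation methods of Kojima and Tunçel produce compact convex sets $C_k$ that decrease to the convex hull of $F$. They proved this for semidefinite programming (SDP) relaxations using all spherical or all rank-2 valid inequalities for the current set, and for linear programming (LP) relaxations using all rank-2 valid inequalities. We give one short proof of all three theorems, with no additional assumption. It rests on an elementary inequality that bounds the error $X-xx^T$ of the lifting by a difference of squared distances. At farthest points of successive iterates these differences telescope, so the error tends to zero. The proof uses no duality of matrix cones and constructs no cutting inequality.

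**Key words.** semidefinite programming, nonconvex quadratic optimization, lift-and-project procedure, convex hull, semi-infinite programming

**AMS subject classifications.** 52A20, 90C22, 90C26, 90C34

## 1. Introduction.

Let $c\in R^n$, let $\mathcal P_F$ be a possibly infinite set of quadratic functions on $R^n$, and consider the problem

$$\text{maximize } c^Tx\quad\text{subject to } x\in F\equiv\{x\in R^n: p(x)\le 0\ \ \forall p\in\mathcal P_F\}.\tag{1.1}$$

We assume that $F$ is compact, and we allow it to be empty. Replacing $F$ by a convex superset gives an upper bound on the optimal value, and the convex hull $\text{c.hull}(F)$ gives the value itself. It is therefore natural to look for relaxations that approach $\text{c.hull}(F)$.

For 0-1 problems, the lift-and-project procedures of Lovász and Schrijver [6] reach the convex hull in at most $n$ rounds. Kojima and Tunçel [4] extended these procedures to (1.1), using the SDP relaxation (see Fujie and Kojima [1]) and the LP relaxation of Sherali and Alameddine [8]. Their methods relax $\mathcal P_F$ together with valid inequalities for a current set $C_k$ to obtain the next set $C_{k+1}$. Their main results [4, Theorems 3.1, 3.2, and 7.1] treat the SDP relaxation with spherical or rank-2 inequalities and the LP relaxation with rank-2 inequalities. In each case, if $C_0\supseteq F$ is compact and convex, then so are all the $C_k$, and

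(a) $\text{c.hull}(F)\subseteq C_{k+1}\subseteq C_k$ for every $k$ (monotonicity),

(b) $\bigcap_k C_k=\text{c.hull}(F)$ (asymptotic convergence),

(c) if $F=\emptyset$, then $C_k=\emptyset$ for some $k$ (detecting infeasibility).

Discretized versions appear in [5]. Iteration bounds were obtained by Kojima and Takeda [3] and, for discretized versions, by Tunçel and Xu [9].

The proofs of (b) in [4] pass to a dual description of the relaxation and construct an inequality that cuts off a hypothetical bad point of $\bigcap_k C_k$. In the rank-2 case, they diagonalize a violated constraint and cancel its Hessian by a trigonometric family of $2n$ products. They then need a limit in the angle, the affine invariance of the method, and the convergence of $4n$ support values.

Our purpose is to show that all of these steps can be omitted. A lifted point $(x,X)$ satisfies each constraint up to an error that is linear in $H=X-xx^T$. We show that this matrix tends to zero at farthest points of the iterates, which deals with every constraint at once. The same argument serves all three theorems. To the best of our knowledge, it has not appeared before.

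Several ingredients are borrowed. Separating spheres, farthest points, and the matrix $H$ all occur in [4]. Relation (4.4) below is an instance of the Lovász–Schrijver condition $Y\mathcal K^*\subseteq\mathcal K$. It splits $x$ into two points of the preceding set, as is done for 0-1 problems in [6] and [2, Lemma 3.2]. As we recall, following the radii of enclosing balls is also the basis of the estimates in [3], and products with one factor depending only on $C_0$ are used in [5]. For polyhedra, Qiu and Yıldırım [7] prove related results on the boundedness and the vertices of the lifted LP relaxation. What we add is inequality (4.1) and the short derivation of (a)–(c) from it.

Section 2 fixes notation, and section 3 states the methods and the theorem. Sections 4 and 5 give the proof. Section 6, which the proof does not need, contains an iteration bound and a comment on duality.

## 2. Preliminaries.

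We write $\mathcal S^n$ for the symmetric $n\times n$ matrices and $\mathcal S^n_+$ for the positive semidefinite ones, and we put $Q\bullet X=\operatorname{trace}(QX)$. Vectors carry the Euclidean norm, and $\|H\|=\max\{\|Hv\|:\|v\|=1\}$.

**2.1. Valid inequalities.** A quadratic function $p(y)=\gamma+2q^Ty+y^TQy$, with $Q\in\mathcal S^n$, is *valid* for $C\subseteq R^n$ if $p\le0$ on $C$. We use two families of valid functions from [4]:

- the *spherical* family $\mathcal P^S(C)$, consisting of the valid functions $\|y-d\|^2-\rho$ with $d\in R^n$ and $\rho>0$;
- the *rank-2* family $\mathcal P^2(C)$, consisting of the functions $-f(y)g(y)$, where $f$ and $g$ are affine and nonnegative on $C$. As in [4], a factor may be constant.

**2.2. SDP and LP relaxations.** Given $(x,X)\in R^n\times\mathcal S^n$, we always write

$$H\equiv X-xx^T.$$

Replacing $xx^T$ by $X$ turns $p(x)\le0$ into the inequality $\gamma+2q^Tx+Q\bullet X\le0$, which is linear in $(x,X)$. It can be rewritten as

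$$p(x)+Q\bullet H\le0.\tag{2.1}$$

For a set $\mathcal P$ of quadratic functions, define

$$
\begin{aligned}
M(\mathcal P)&\equiv\{(x,X): \text{(2.1) holds for every } p\in\mathcal P\},\\
M_+(\mathcal P)&\equiv\left\{(x,X)\in M(\mathcal P):\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal S^{1+n}_+\right\}.
\end{aligned}
$$

Both sets are closed and convex. Their projections onto the $x$-space are the LP relaxation and the SDP relaxation, respectively. By the Schur complement, the extra condition in $M_+(\mathcal P)$ says that $H\in\mathcal S^n_+$.

## 3. Main result.

Fix a compact convex set $C_0\supseteq F$. The following scheme contains both methods of [4].

**Successive Convex Relaxation Method.** For $k=0,1,2,\dots$:

*Step 1:* If $C_k=\emptyset$, let all later sets be empty and stop.

*Step 2:* Choose a set $\mathcal P_k$ of quadratic functions valid for $C_k$.

*Step 3:* Put $M_k=M_+(\mathcal P_F\cup\mathcal P_k)$ (an SDP step) or $M_k=M(\mathcal P_F\cup\mathcal P_k)$ (an LP step), and let

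$$C_{k+1}=\{x\in R^n:(x,X)\in M_k\text{ for some }X\in\mathcal S^n\}.$$

**THEOREM 3.1 (Kojima and Tunçel).** *Let $F$ in (1.1) be compact, and let $C_0\supseteq F$ be compact and convex. Suppose that each iteration is either*

(S) *an SDP step with $\mathcal P_k\supseteq\mathcal P^S(C_k)$, or*

(R) *an SDP step or an LP step with $\mathcal P_k\supseteq\mathcal P^2(C_k)$.*

*Then every $C_k$ is compact and convex, and* (a), (b), *and* (c) *hold.*

Case (S) contains Theorem 3.1 of [4], and case (R) contains Theorems 3.2 and 7.1. The larger families considered there (all ellipsoidal, all convex quadratic, or all quadratic valid inequalities) fall under (S). The methods in [4] also stop when $C_k=\text{c.hull}(F)$. This makes no difference, since by (a) the sequence is constant from then on.

## 4. A fundamental inequality.

For a nonempty compact set $C$ and a point $d\in R^n$, let

$$r(C,d)\equiv\max\{\|y-d\|:y\in C\}.$$

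**4.1. Enclosing balls.** A compact convex set is the intersection of the balls that contain it. This standard fact is also used in [4, Lemma 5.2]; we include a proof.

**LEMMA 4.1.** *Let $C$ be nonempty, compact, and convex. If $\|z-d\|\le r(C,d)$ for every $d\in R^n$, then $z\in C$.*

*Proof.* If $z\notin C$, the separating hyperplane theorem gives a vector $v$ with $v^T(y-z)\ge1$ for all $y\in C$. Take $d=z+tv$ with $2t>r(C,z)^2$. Then

$$\|y-d\|^2-\|z-d\|^2=\|y-z\|^2-2t\,v^T(y-z)<0\quad\forall y\in C,$$

so $r(C,d)<\|z-d\|$. ∎

**4.2. The error of the lifting.** The next lemma is the only place where (S) and (R) are treated separately.

**LEMMA 4.2.** *Let $C$ be a nonempty compact convex set of diameter at most $\Delta$, where $\Delta>0$. If $(x,X)$ lies in $M_+(\mathcal P^S(C))$ or in $M(\mathcal P^2(C))$, then $x\in C$ and*

$$\|x-d\|^2+\frac{\|H\|^2}{\Delta^2}\le r(C,d)^2\quad\forall d\in R^n.\tag{4.1}$$

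*Proof. Spherical case.* Apply (2.1) to $\|y-d\|^2-\rho$ for every $\rho>r(C,d)^2$. This gives

$$\|x-d\|^2+\operatorname{trace}H\le r(C,d)^2\quad\forall d\in R^n.\tag{4.2}$$

Since $H\in\mathcal S^n_+$, we have $0\le\|H\|\le\operatorname{trace}H$. Hence $x\in C$ by Lemma 4.1, and the choice $d=x$ gives $\|H\|\le\Delta^2$. Thus $\|H\|^2/\Delta^2\le\|H\|\le\operatorname{trace}H$, and (4.1) follows from (4.2).

*Rank-2 case.* Let $f$ and $g$ be affine and nonnegative on $C$, with gradients $a$ and $b$. For $p=-fg$ we have $Q=-(ab^T+ba^T)/2$, so (2.1) reads

$$f(x)g(x)+a^THb\ge0.\tag{4.3}$$

By separation, a point at which every such $f$ is nonnegative belongs to $C$. Taking $g\equiv1$ therefore shows that $x\in C$.

Now choose a unit vector $v$ with $\|Hv\|=\|H\|$. The functions $g(y)=1\pm v^T(y-x)/\Delta$ are nonnegative on $C$, and for them the left-hand side of (4.3) equals $f(x\pm Hv/\Delta)$. Consequently

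$$x\pm Hv/\Delta\in C.\tag{4.4}$$

The squared distances from these two points to $d$ are at most $r(C,d)^2$, and their average is the left-hand side of (4.1). ∎

## 5. Proof of Theorem 3.1.

Fix $\Delta>0$ no smaller than the diameter of $C_0$.

**5.1. Compactness and monotonicity.** Assume inductively that $C_k$ is compact and convex and that $F\subseteq C_k\subseteq C_0$. We may suppose that $C_k\ne\emptyset$. The set $M_k$ is closed and convex, and it contains $(x,xx^T)$ for each $x\in F$. By (S) or (R), Lemma 4.2 applies to every $(x,X)\in M_k$ with $C=C_k$. It gives $x\in C_k$ and, with $d=x$, also $\|H\|\le\Delta^2$. Hence $M_k$ is bounded. Its projection $C_{k+1}$ is therefore compact and convex, and $F\subseteq C_{k+1}\subseteq C_k$. This completes the induction and proves (a).

**5.2. Convergence.** If some $C_k$ is empty, then so is $F$, and (b) and (c) hold. Suppose that no $C_k$ is empty, and fix $d\in R^n$. The numbers $r_k\equiv r(C_k,d)$ are nonincreasing, with a limit $r_*\ge0$. Let $x_k$ be a point of $C_{k+1}$ farthest from $d$. Choose $X_k$ with $(x_k,X_k)\in M_k$, and put $H_k=X_k-x_kx_k^T$. By (4.1),

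$$\|H_k\|^2\le\Delta^2\,(r_k^2-r_{k+1}^2),\tag{5.1}$$

so $H_k\to O$.

Let $x_*$ be the limit of a subsequence of $\{x_k\}\subseteq C_0$. For each $p\in\mathcal P_F$, passing to the limit in $p(x_k)+Q\bullet H_k\le0$ gives $p(x_*)\le0$. Thus $x_*\in F$. In particular $F\neq\emptyset$, which proves (c). Moreover, every $z\in\bigcap_kC_k$ satisfies

$$\|z-d\|\le r_*=\|x_*-d\|\le r(\text{c.hull}(F),d).$$

Since $d$ was arbitrary and $\text{c.hull}(F)$ is compact, Lemma 4.1 gives $z\in\text{c.hull}(F)$. Together with (a), this proves (b). ∎

## 6. Further discussions.

**6.1. An iteration bound.** Summing (5.1) makes the proof quantitative. Iteration bounds for these methods are due to Kojima and Takeda [3], and we do not claim to improve theirs. Let $\|Q\|_*$ be the sum of the absolute values of the eigenvalues of $Q$, so that $|Q\bullet H|\le\|Q\|_*\|H\|$.

**COROLLARY 6.1.** *Under the assumptions of Theorem 3.1, let $\Delta>0$ be at least the diameter of $C_0$. Let $\|c\|=1$, $\epsilon>0$, $\delta>0$, and $k\ge(1+1/\delta)/\epsilon^2$. Then for every $z\in C_k$ there is an $x\in C_0$ such that*

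$$c^Tz\le c^Tx+\delta\Delta\quad\text{and}\quad p(x)\le\epsilon\Delta^2\|Q\|_*\ \ \forall p\in\mathcal P_F,$$

*where $Q$ is the matrix of the quadratic term of $p$.*

*Proof.* Put $t=\Delta/(2\delta)$ and $d=z-tc$. Since $C_k\neq\emptyset$, we can define $r_0,\dots,r_k$ and $x_j,H_j$ $(j<k)$ as in section 5.2. We have $t\le r_k\le r_0\le t+\Delta$, so (5.1) gives

$$\sum_{j=0}^{k-1}\|H_j\|^2\le\Delta^2(2t\Delta+\Delta^2)=(1+1/\delta)\Delta^4\le k\epsilon^2\Delta^4.$$

Hence $\|H_j\|\le\epsilon\Delta^2$ for some $j<k$. By (2.1), the point $x=x_j$ satisfies the asserted bound on each $p(x)$. Finally, squaring $\|x-z+tc\|=r_{j+1}\ge t$ yields $2t\,c^T(z-x)\le\|x-z\|^2\le\Delta^2$, so $c^T(z-x)\le\delta\Delta$. ∎

**6.2. The dual description.** In [4], closedness of the SDP relaxation is deduced from Theorem 4.2 of that paper. For a closed convex cone $\mathcal P$, that theorem identifies the relaxation with the set defined by the convex members of $\mathcal P$. The identification needs a qualification, because a sum of closed cones need not be closed. (The earlier version in [1] assumes Slater's condition and takes a closure.)

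For an example in $R^2$, let $\mathcal P$ be the cone generated by $x_1^2-1$ and $1-x_1x_2$. Its convex members are the nonnegative multiples of $x_1^2-1$, all of which vanish at $x=(1,0)^T$. At this point, however, (2.1) requires $H_{11}\le0$ and $H_{12}\ge1$, which is impossible for $H\in\mathcal S^2_+$.

The feasible set in this example is unbounded, and the convergence theorems are unaffected. Section 5.1 establishes the closedness they need directly.

## 7. Concluding remarks.

The spherical and rank-2 methods converge for a common reason: a point that is almost farthest from some center can be lifted only with a small error. Spherical inequalities bound the trace of the error, and positive semidefiniteness turns this into a bound on its norm. Rank-2 inequalities bound the norm directly, by placing the segment with endpoints (4.4) inside the current set. This explains why they need no semidefinite constraint.
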